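# A Multilevel Additive Schwarz Preconditioner with No More Coarse Vectors than Two-Level GenEO

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Schwarz preconditioners for a symmetric positive definite (SPD) matrix given with local semi-definite matrices and a tree of superdomains. The condition number estimate of multilevel GenEO assumes an exact solve at the next level, and the published estimate for its fully additive version grows exponentially with the depth. From the same data we build a different, fully additive preconditioner whose condition number is at most $ck\tau$ for any number of levels. Here $k$ is the splitting constant of the first level and $\tau\ge 1/k$ is a single threshold. For matrices assembled from semi-definite elements, $c$ is the largest number of first-level subdomains meeting one element. For general SPD matrices, $c$ is bounded in terms of the number of neighbors of a subdomain within its level. The coarse vectors of all levels together are no more numerous than those of two-level GenEO with the same threshold, and the same comparison holds from every level upward. The coarse spaces are not nested, and their exact construction involves problems on superdomains. For assembled matrices satisfying an additional local hypothesis, a polynomial iteration replaces these problems at the price of a factor $1+\varepsilon$. This hypothesis can always be met with a Boolean partition of unity and non-overlapping local solves.

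**Key words.** domain decomposition, multilevel, additive Schwarz, spectral coarse spaces, inertia

**AMS subject classifications.** 65F08, 65F10, 65N55

## 1. Introduction

We are interested in preconditioning the linear system

$$Ax=b,$$

where $A\in\mathbb R^{n\times n}$ is SPD. Two-level Schwarz methods become robust when their coarse space is obtained from local generalized eigenvalue problems [5, 15]. The GenEO method [15], in the algebraic form of [1, 2], starts from local symmetric positive semi-definite (SPSD) matrices whose sum is at most $kA$. It retains the local eigenvectors whose eigenvalues exceed a threshold $\tau$. If the subdomains can be colored with $k_c$ colors and the coarse space is treated by an exact projection, the condition number is at most $k_ck\tau$, see [4, 14]. With many subdomains, the coarse problem becomes the bottleneck.

Al Daas, Grigori, Jolivet, and Tournier [2] apply GenEO recursively to Galerkin matrices $A_1=A,A_2,\dots,A_{L+1}$, grouping subdomains into superdomains. Their main result [2, Theorem 5.3] is

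$$\kappa(M_i^{-1}A_i)\le (k_{i,c}+1)\big(2+(2k_{i,c}+1)k_i\tau_i\big),\tag{1.1}$$

where $k_{i,c}$, $k_i$, and $\tau_i$ are the above constants at level $i$. Since $M_i^{-1}$ contains the exact inverse of $A_{i+1}$, the method is run with nested Krylov solvers.

Bastian, Scheichl, Seelinger, and Strehlow analyze the fully additive method, which needs no inner iteration. Their bound [3, Theorem 3.11] grows like $LC^L$, with $C=2(1+k_ck\tau)$ in our notation. Willems [16] obtains level independence with a nonlinear AMLI cycle, which visits the coarse levels repeatedly. A recent multilevel variant for least squares problems [13] has a two-level theory [9]. Losses also accumulate over the levels in the bounds for adaptive multilevel BDDC [12] and for structured incomplete factorizations [17].

We keep the data and the one-level part of [2], and we change the coarse correction. Our preconditioner is

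$$M^{-1}=\sum_{j\in\mathcal T_1}R_j^T(R_jAR_j^T)^{-1}R_j+\sum_{i=2}^{L+1}\sum_{t\in\mathcal T_i}W_tW_t^T,\tag{1.2}$$

where $\mathcal T_i$ is the set of subdomains at level $i$ and $R_j$ is the restriction to subdomain $j$. The $r_t$ columns of $W_t$, called coarse vectors, are supported in superdomain $t$. All terms can be applied concurrently.

Let $\nu_t$ be the number of eigenvalues above $\tau$ in the GenEO problem posed directly on superdomain $t$. We prove in Theorem 4.5 that, for a tree of superdomains and $k\tau\ge1$, the $W_t$ can be chosen so that

$$\kappa(M^{-1}A)\le ck\tau,\qquad \sum_{i'>i}\ \sum_{t\in\mathcal T_{i'}}r_t\le\sum_{s\in\mathcal T_i}\nu_s\quad(i=1,\dots,L).\tag{1.3}$$

If $A$ is assembled from SPSD elements, $c$ is the largest number $k_0$ of first-level subdomains meeting one element. We have $k_0\le k_c$ for any coloring based on element connectivity. In that case the complete multilevel method satisfies the bound of the projected two-level method, which is smaller than (1.1) at $i=1$ by a factor of more than $2k_c$. For a general SPD matrix, $c\le2^\Delta$ if every subdomain has at most $\Delta$ neighbors within its level.

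The second inequality in (1.3) has no counterpart in the theorems of [2, 3] quoted above. It says that all levels above $i$ together use no more vectors than one GenEO coarse space built on the subdomains of level $i$.

Sums of low-rank terms over a tree were used as preconditioners by Li and Saad [10], and each of our terms is a block symmetric rank-one (SR1) update, known from quasi-Newton methods [6, 11]. Our contribution is the choice of these updates. A subdomain passes to its parent a set of linear constraints under which the desired estimate already holds. The parent removes as many constraints as the inertia of its own eigenvalue problem allows. Each removal costs one coarse vector and leaves the constant unchanged.

The result has a price. The coarse spaces are not nested, so $W_t$ is stored on the unknowns of its superdomain, and $\nu_t$ may grow with the level when the overlap is thin. Moreover, the exact construction involves linear algebra on superdomains, including the whole domain. Theorem 5.1 avoids superdomain solves for assembled matrices under an additional local hypothesis.

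Section 2 collects preliminary results. Section 3 introduces nested splittings, and section 4 proves the main theorem. Section 5 presents the iterative construction. Section 6 treats a diffusion problem and the sharpness of the bounds.

**Context and notation.** For a symmetric matrix $X$, we write $X[u]=u^TXu$. Its numbers of positive and negative eigenvalues are $n_+(X)$ and $n_-(X)$, its pseudo-inverse is $X^\dagger$, and $\preceq$ is the semi-definite order.

For $\Omega\subset[1;n]$, the space $\mathbb R^\Omega$ consists of the vectors that vanish outside $\Omega$. We obtain $u|_\Omega$ and $X|_\Omega$ by setting to zero the entries, respectively the rows and columns, outside $\Omega$. We say that $X$ is *supported in* $\Omega$ if $X=X|_\Omega$, and *SPD on* $\Omega$ if it is moreover positive definite on $\mathbb R^\Omega$.

Each $j\in\mathcal T_1$ has a nonempty set of unknowns $\Omega_j$ and a non-negative diagonal matrix $D_j$ supported in $\Omega_j$, with $\sum_jD_j=I$. The local solves in (1.2) are the matrices $(A|_{\Omega_j})^\dagger$. The last level has one member, $\mathcal T_{L+1}=\{\star\}$. Consecutive levels are linked by weights

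$$\theta_{ts}\ge0\quad(t\in\mathcal T_{i+1},\ s\in\mathcal T_i),\qquad\sum_{t\in\mathcal T_{i+1}}\theta_{ts}=1.$$

The children of $t$ form the nonempty set $\mathcal G_t=\{s:\theta_{ts}>0\}$, and we set

$$\Omega_t=\bigcup_{s\in\mathcal G_t}\Omega_s,\qquad D_t=\sum_{s\in\mathcal G_t}\theta_{ts}D_s.$$

Thus $\Omega_\star=[1;n]$ and $D_\star=I$. We write $s\le t$ if $s$ is $t$ or a descendant of $t$.

The hierarchy is a *tree* if all weights are $0$ or $1$. This is the grouping used in [2], and the sets $\Omega_t$ may still overlap. Fractional weights allow the overlap to grow with the level.

## 2. Background

We need three elementary facts, whose short proofs we include. The first is the classical additive Schwarz identity.

**Lemma 2.1.** *Let $B_s$ be SPD on $\Omega_s$ and $\theta_s>0$, for finitely many $s$. Then $B=\sum_s\theta_sB_s$ is SPD on $\Omega=\bigcup_s\Omega_s$, and for $w\in\mathbb R^\Omega$,*

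$$B^\dagger[w]=\min\Big\{\sum_s\theta_sB_s^\dagger[w_s]:\ w_s\in\mathbb R^{\Omega_s},\ \sum_s\theta_sw_s=w\Big\}.$$

*Proof.* The first claim is clear. Let $g=B^\dagger w$. Every decomposition of $w$ satisfies

$$0\le\sum_s\theta_sB_s^\dagger[w_s-B_sg]=\sum_s\theta_sB_s^\dagger[w_s]-B^\dagger[w],$$

with equality for the decomposition $w_s=B_sg$. ∎

The second is a form of Sylvester's law of inertia.

**Lemma 2.2.** *Let $S$ be symmetric and non-negative on a subspace $F'$. There is a subspace $Z$ such that*

$$Z\cap F'=\{0\},\qquad f^TSz=0,\qquad S[z]\ge0\qquad(f\in F',\ z\in Z),\tag{2.1}$$

*and $F'\oplus Z$ has codimension $n_-(S)$.*

*Proof.* Take $Z$ of maximal dimension subject to (2.1), and let $F=F'\oplus Z$. Since $S$ is non-negative on $F$, we have $\operatorname{codim}F\ge n_-(S)$.

Let $E=(SF)^\perp$. Any $y\in E$ with $S[y]\ge0$ lies in $F$, since otherwise it could be added to $Z$. Such a $y$ therefore satisfies $S[y]=0$. Hence $\ker S\subset F$ and $S$ is non-positive on $E$. This gives

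$$\operatorname{codim}F+\dim\ker S=\dim E\le n_-(S)+\dim\ker S.\qquad∎$$

The third concerns the block SR1 update, see [6, 11] for the formula and its monotonicity.

**Lemma 2.3.** *Let $\hat A$ and $B'$ be SPD on $\Omega$, with $B'\preceq\hat A^\dagger$. Let $V$ have columns in $\mathbb R^\Omega$, and let $U=V-B'\hat AV$. Then $V^T\hat AU$ is SPSD. Define*

$$W=U\big((V^T\hat AU)^\dagger\big)^{1/2},\qquad B=B'+WW^T.\tag{2.2}$$

*Then $B\preceq\hat A^\dagger$, and for $w\in\mathbb R^\Omega$ and $v\in\operatorname{range}V$,*

$$B^\dagger[w+v]\le\hat A[w+v]+(B')^\dagger[w]-\hat A[w].$$

*Proof.* We work in $\mathbb R^\Omega$. After the change of variables $w\mapsto\hat A^{1/2}w$, we may assume that $\hat A=I$. Let $N=I-B'\succeq0$. Then $U=NV$ and $V^TU=V^TNV\succeq0$. Moreover, $WW^T=N^{1/2}\Pi N^{1/2}$, where $\Pi$ is the orthogonal projection onto $\operatorname{range}(N^{1/2}V)$.

It follows that $B'\preceq B\preceq I$ and $BV=V$. Thus $B^{-1}-I$ annihilates $v$, and

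$$(B^{-1}-I)[w+v]=(B^{-1}-I)[w]\le\big((B')^{-1}-I\big)[w].\qquad∎$$

### 2.1. GenEO coarse space

Following [2], we call SPSD matrices $\tilde A_j$, $j\in\mathcal T_1$, *local SPSD (LSPSD)* if $\tilde A_j$ is supported in $\Omega_j$ and $\sum_j\tilde A_j\preceq kA$. Neumann matrices are the standard example. They induce LSPSD matrices with the same constant on the levels $2,\dots,L$:

$$\tilde A_t=\sum_{s\in\mathcal G_t}\theta_{ts}\tilde A_s.\tag{2.3}$$

The two-level GenEO method on the subdomains of level $i$ uses the pencils $(D_tAD_t,\tilde A_t)$, $t\in\mathcal T_i$. We define

$$\nu_t=n_+\big(D_tAD_t-\tau\tilde A_t\big).\tag{2.4}$$

The discarded eigenvectors and the common kernel of the pencil span a complement of the local space selected in [2, Definition 3.2]. The matrix in (2.4) is non-positive on this complement. Hence GenEO selects at least $\nu_t$ vectors in subdomain $t$.

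## 3. Nested splittings

### 3.1. Extension of the class of LSPSD matrices

LSPSD matrices control the smallest eigenvalue, and they can be summed over the levels without loss. We pair them with matrices that play the same role for the largest eigenvalue.

**Definition 3.1** (nested splitting). *A nested splitting with constants $(c,k)$ consists of SPSD matrices $\tilde A_t$ supported in $\Omega_t$ and matrices $\hat A_t$ that are SPD on $\Omega_t$, such that $\tilde A_\star=kA$, $\hat A_\star=A/c$, and*

$$\sum_{s\in\mathcal G_t}\theta_{ts}\tilde A_s\preceq\tilde A_t,\qquad\sum_{s\in\mathcal G_t}\theta_{ts}\hat A_s^\dagger\preceq\hat A_t^\dagger\qquad(t\notin\mathcal T_1).\tag{3.1}$$

*We set $G_t=D_t\hat A_tD_t$ and $\mu_t=n_+(G_t-\tau\tilde A_t)$.*

The matrices (2.3), completed by $\tilde A_\star=kA$, satisfy the first inequality. We now construct the $\hat A_t$.

### 3.2. Matrices assembled from elements

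Suppose that $A=\sum_eA_e$ with every $A_e$ SPSD. For $j\in\mathcal T_1$, let $m_{e,j}=1$ if subdomain $j$ meets element $e$, meaning that $A_e|_{\Omega_j}\ne0$. Let $m_{e,j}=0$ otherwise. Define

$$m_{e,t}=\sum_{s\in\mathcal G_t}\theta_{ts}m_{e,s},\qquad k_0=\max_e\sum_{j\in\mathcal T_1}m_{e,j}.$$

**Proposition 3.2.** *The matrices*

$$\hat A_t=\sum_{e:\,m_{e,t}>0}m_{e,t}^{-1}A_e|_{\Omega_t}\quad(t\ne\star),\qquad\hat A_\star=A/k_0,\tag{3.2}$$

*satisfy the second inequality in (3.1). We have $\hat A_t\succeq k_0^{-1}A|_{\Omega_t}$ for all $t$, and $\hat A_j=A|_{\Omega_j}$ at level 1. For a tree, $\hat A_t\preceq A|_{\Omega_t}$.*

*Proof.* If $m_{e,t}=0$, then $A_e$ vanishes on $\mathbb R^{\Omega_t}$. The sum $\sum_{t\in\mathcal T_i}m_{e,t}$ does not depend on $i$, so $m_{e,t}\le k_0$. For a tree, the $m_{e,t}$ are integers. These facts give the comparisons with $A|_{\Omega_t}$.

Let $w=\sum_{s\in\mathcal G_t}\theta_{ts}w_s$ with $w_s\in\mathbb R^{\Omega_s}$. By the triangle and Cauchy–Schwarz inequalities,

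$$A_e[w]\le\Big(\sum_{s:\,m_{e,s}>0}\theta_{ts}A_e[w_s]^{1/2}\Big)^2\le m_{e,t}\sum_{s:\,m_{e,s}>0}\theta_{ts}\frac{A_e[w_s]}{m_{e,s}}.$$

Divide by $m_{e,t}$ when it is positive, or by $k_0$ if $t=\star$, and sum over $e$. We obtain $\hat A_t[w]\le\sum_s\theta_{ts}\hat A_s[w_s]$. Lemma 2.1 yields $\hat A_t\preceq(\sum_s\theta_{ts}\hat A_s^\dagger)^\dagger$, and inversion on $\mathbb R^{\Omega_t}$ concludes. ∎

### 3.3. General SPD matrices

Suppose now only that the hierarchy is a tree. Two subdomains $s$ and $t$, possibly of different levels, are *neighbors* if neither $s\le t$ nor $t\le s$ holds and the block $A(\Omega_s,\Omega_t)$ is nonzero. Let $c_i$ be the chromatic number of the neighbor graph on $\mathcal T_i$, so that $c_1=k_c$. Let $\Delta$ be the largest degree in these $L$ graphs.

**Proposition 3.3.** *Let $c=\min\{2^\Delta,\ c_1+\dots+c_L\}$. There are matrices $\hat A_t$, SPD on $\Omega_t$ and with $\hat A_\star=A/c$, that satisfy the second inequality in (3.1). They also satisfy $\hat A_t\preceq A|_{\Omega_t}$, with equality at level 1.*

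*Proof.* Call a set $\mathcal C$ of subdomains of levels at most $L$ *independent* if it contains no two neighbors. We first find weights $y_{\mathcal C}\ge0$ on the independent sets such that

$$\sum_{\mathcal C\ni t}y_{\mathcal C}=1\quad(t\ne\star),\qquad\sum_{\mathcal C}y_{\mathcal C}\le c.\tag{3.3}$$

Giving weight one to every color class of every level achieves the total $c_1+\dots+c_L$.

To achieve the total $2^\Delta$, order the children of each subdomain uniformly at random, independently. Two incomparable subdomains are then ordered according to the two branches of their lowest common ancestor that contain them. Let $\mathcal C$ consist of the $t\ne\star$ that precede all their neighbors of the same level.

This set is independent. Indeed, suppose that $s,t\in\mathcal C$ are neighbors, the level of $s$ being at most that of $t$. Some $s'\le t$ of the same level as $s$ is a neighbor of $s$, so $s$ precedes $t$. The subdomain $t'\ge s$ of the same level as $t$ is a neighbor of $t$, so $t$ precedes $s$. This is a contradiction.

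For a proper ancestor $a$ of $t$, let $d_a$ count the branches of $a$ that do not contain $t$ but contain a neighbor of $t$ of the same level. Then $\sum_ad_a\le\Delta$, and

$$\mathbb P(t\in\mathcal C)=\prod_a(1+d_a)^{-1}\ge2^{-\Delta}.$$

By deleting members of $\mathcal C$ at random, we make each of these probabilities equal to $2^{-\Delta}$. Multiplying the law of the resulting set by $2^\Delta$ gives the weights.

Now let $U(\mathcal C,t)$ be the union of the $\Omega_s$ with $s\in\mathcal C$ and $s\le t$, and define

$$E_t=\sum_{\mathcal C}y_{\mathcal C}\big(A|_{U(\mathcal C,t)}\big)^\dagger.$$

The matrix $A^{1/2}(A|_U)^\dagger A^{1/2}$ is the orthogonal projection onto $A^{1/2}\mathbb R^U$. For distinct children $s$ of $t$, the spaces $\mathbb R^{U(\mathcal C,s)}$ are $A$-orthogonal by independence, and they lie in $\mathbb R^{U(\mathcal C,t)}$. Hence $\sum_{s\in\mathcal G_t}E_s\preceq E_t$.

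By (3.3), $E_\star\preceq cA^{-1}$. For $t\ne\star$, it also gives $E_t\succeq(A|_{\Omega_t})^\dagger$, with equality at level 1. We take $\hat A_t=E_t^\dagger$ for $t\ne\star$. ∎

## 4. Coarse vectors for levels greater than 1

We fix a nested splitting. Codimensions are taken in the local space $\mathbb R^{\Omega_t}$.

**Definition 4.1** (admissible pair). *Let $B$ be SPD on $\Omega_t$, and let $F$ be a subspace of $\mathbb R^{\Omega_t}$. The pair $(B,F)$ is $\sigma$-admissible for $t$ if*

$$B\preceq\hat A_t^\dagger\qquad\text{and}\qquad B^\dagger[D_tu]\le\sigma\tilde A_t[u]\quad(u\in F).$$

The next lemma shows that the pairs of the children can be merged without changing $\sigma$.

**Lemma 4.2.** *Let $(B_s,F_s)$ be $\sigma$-admissible for each $s\in\mathcal G_t$. Then*

$$B'=\sum_{s\in\mathcal G_t}\theta_{ts}B_s,\qquad F'=\{u\in\mathbb R^{\Omega_t}:\ u|_{\Omega_s}\in F_s\text{ for all }s\in\mathcal G_t\}\tag{4.1}$$

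*is $\sigma$-admissible for $t$, and $\operatorname{codim}F'\le\sum_{s\in\mathcal G_t}\operatorname{codim}F_s$.*

*Proof.* The codimension bound is clear, and $B'\preceq\hat A_t^\dagger$ follows from (3.1). For $u\in F'$, we apply Lemma 2.1 to $D_tu=\sum_s\theta_{ts}D_su$. Since $D_s$ and $\tilde A_s$ are supported in $\Omega_s$,

$$(B')^\dagger[D_tu]\le\sum_s\theta_{ts}B_s^\dagger[D_su]\le\sigma\sum_s\theta_{ts}\tilde A_s[u]\le\sigma\tilde A_t[u].\qquad∎$$

Lemma 4.3 describes the effect of adding coarse vectors.

**Lemma 4.3.** *Let $(B',F')$ be $\sigma$-admissible for $t$, let $\sigma'>0$, and let $S=\sigma'\tilde A_t-G_t$. Suppose that a subspace $Z\subset\mathbb R^{\Omega_t}$ satisfies*

$$S[f+z]\ge\sigma\tilde A_t[f]-G_t[f]\qquad(f\in F',\ z\in Z).\tag{4.2}$$

*Define $B$ by (2.2), with $\hat A=\hat A_t$ and with $V$ equal to $D_t$ times a basis of $Z$. Then $(B,F'+Z)$ is $\sigma'$-admissible for $t$.*

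*Proof.* By Lemma 2.3, $B\preceq\hat A_t^\dagger$. For $u=f+z$, the same lemma gives

$$
\begin{aligned}
B^\dagger[D_tu]&\le G_t[u]+(B')^\dagger[D_tf]-G_t[f]\\
&\le G_t[u]+\sigma\tilde A_t[f]-G_t[f]\\
&\le G_t[u]+S[u]=\sigma'\tilde A_t[u].\qquad∎
\end{aligned}
$$

Theorem 4.4 combines these two steps with $\sigma=\sigma'=\tau$ at every level.

**Theorem 4.4.** *Consider a nested splitting with constants $(c,k)$, and let $ck\tau\ge1$. For $t\notin\mathcal T_1$, there are matrices $W_t$ with*

$$r_t\le\sum_{s\in\mathcal G_t}\mu_s-\mu_t\tag{4.3}$$

*columns, all in $\mathbb R^{\Omega_t}$, such that $M^{-1}=\sum_{j\in\mathcal T_1}\hat A_j^\dagger+\sum_{t\notin\mathcal T_1}W_tW_t^T$ satisfies*

$$(k\tau)^{-1}A^{-1}\preceq M^{-1}\preceq cA^{-1}.$$

*Proof.* We construct, level by level, $\tau$-admissible pairs $(B_t,F_t)$ with $\operatorname{codim}F_t=\mu_t$. Write $S_t=\tau\tilde A_t-G_t$, so that $n_-(S_t)=\mu_t$.

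At level 1, take $B_j=\hat A_j^\dagger$. Let $F_j$ be spanned by the eigenvectors of $S_j$ in $\mathbb R^{\Omega_j}$ with non-negative eigenvalues.

At a higher level, form $(B',F')$ by (4.1). Since $\hat A_t\preceq(B')^\dagger$, we have

$$G_t[f]\le(B')^\dagger[D_tf]\le\tau\tilde A_t[f]\qquad(f\in F').$$

Thus Lemma 2.2 applies to $S_t$ and $F'$ in $\mathbb R^{\Omega_t}$. The subspace $Z$ that it provides satisfies

$$S_t[f+z]=S_t[f]+S_t[z]\ge S_t[f],$$

which is (4.2) with $\sigma=\sigma'=\tau$. By Lemma 4.3, the pair $B_t=B'+W_tW_t^T$, $F_t=F'\oplus Z$ is $\tau$-admissible, and $F_t$ has codimension $\mu_t$. The matrix $W_t$ has $\dim Z=\operatorname{codim}F'-\mu_t$ columns, which proves (4.3).

At the last level, $S_\star=(k\tau-1/c)A\succeq0$. Hence $\mu_\star=0$ and $F_\star=\mathbb R^n$. Admissibility now reads $B_\star\preceq cA^{-1}$ and $B_\star^{-1}\preceq k\tau A$. Finally, $\sum_t\theta_{ts}=1$ implies

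$$\sum_{t\in\mathcal T_{i+1}}B_t=\sum_{s\in\mathcal T_i}B_s+\sum_{t\in\mathcal T_{i+1}}W_tW_t^T,$$

so $B_\star=M^{-1}$. ∎

We can now state the main result in the setting of [2].

**Theorem 4.5.** *Let $A$ be SPD, with a partition of unity and LSPSD matrices of constant $k$ at level 1. Let the superdomains form a tree of any depth, let $k\tau\ge1$, and define $\nu_t$ by (2.3) and (2.4). Set*

- *$c=k_0$ if $A$ is assembled from SPSD elements;*
- *$c=\min\{2^\Delta,\ c_1+\dots+c_L\}$ in general.*

*There is a preconditioner of the form (1.2) such that the spectrum of $M^{-1}A$ lies in $[1/(k\tau),c]$. In particular,*

$$\kappa(M^{-1}A)\le ck\tau.$$

*Its numbers of coarse vectors satisfy*

$$r_t\le\sum_{s\in\mathcal G_t}\nu_s,\qquad\sum_{i'>i}\ \sum_{t\in\mathcal T_{i'}}r_t\le\sum_{s\in\mathcal T_i}\nu_s\quad(i=1,\dots,L).\tag{4.4}$$

*Proof.* Proposition 3.2 or 3.3 gives a nested splitting with $\hat A_t\preceq A|_{\Omega_t}$, with equality at level 1. The preconditioner of Theorem 4.4 therefore has the form (1.2), and $\mu_t\le\nu_t$ for $t\ne\star$. The first bound in (4.4) follows from (4.3).

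Each subdomain other than $\star$ has exactly one parent, so (4.3) also gives

$$\sum_{t\in\mathcal T_{i'}}r_t\le\sum_{s\in\mathcal T_{i'-1}}\mu_s-\sum_{t\in\mathcal T_{i'}}\mu_t.$$

The sum over $i'>i$ telescopes. ∎

The case $i=1$ of (4.4) alone could be achieved by placing all vectors at the last level. The bounds for the other values of $i$ are what make the method local. For instance, $W_\star$ has at most $\sum_{s\in\mathcal T_L}\nu_s$ columns.

The theorem uses only an SPD matrix and LSPSD matrices. It therefore applies equally to each Galerkin matrix $A_i$ in (1.1), with the LSPSD matrices constructed in [2]. One may thus keep the first level of [2] and build the new hierarchy on the smaller matrix $A_2$.

## 5. Construction without superdomain solves

The subspace $Z$ in the proof of Theorem 4.4 is exactly $S_t$-orthogonal to $F'$. We show that approximate orthogonality suffices, and that the part of the preconditioner already built can produce it. Correcting vectors by a Schwarz iteration in the kernel of a set of constraints is an idea used in multiscale methods [8].

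In this section $A$ is assembled from elements, $\hat A_t$ is given by (3.2), and the $\tilde A_t$ are any matrices as in Definition 3.1. We assume that

$$D_j\text{ is SPD on }\Omega_j\quad(j\in\mathcal T_1),\qquad\tilde A_t\preceq\gamma G_t\quad(t\notin\mathcal T_1).\tag{5.1}$$

Let $\theta_{\min}$ be the smallest positive weight. Given $0<\varepsilon\le1$, set

$$\delta=\frac{\varepsilon}{2L},\qquad\Lambda=2\gamma\tau,\qquad\beta=k_0\,\kappa(A)\,\theta_{\min}^{-L},\qquad\ell=\Big\lceil\frac12\sqrt{\frac\Lambda\delta}\,\ln\frac{2\Lambda\sqrt\beta}{\delta}\Big\rceil.$$

If $k_0k\tau\ge1$, then (5.1) at $t=\star$ gives $\Lambda\ge2$. Let $\pi$ be the Chebyshev polynomial of degree $\ell$ for the interval $[\delta,\Lambda]$, normalized by $\pi(0)=1$. The standard estimate gives

$$\max_{[\delta,\Lambda]}|\pi|\le2e^{-2\ell\sqrt{\delta/\Lambda}}\le\frac{\delta}{\Lambda\sqrt\beta}.\tag{5.2}$$

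Algorithm 5.1 represents $F_t$ as the kernel of a matrix $C_t^T$ in $\mathbb R^{\Omega_t}$.

> **Algorithm 5.1** (iterative construction of the coarse vectors)
>
> For each $j\in\mathcal T_1$, set $B_j=\hat A_j^\dagger$. Let $C_j$ be $G_j$ times a basis of the eigenvectors of $\tilde A_ju=\lambda G_ju$ in $\mathbb R^{\Omega_j}$ with $\lambda<1/\tau$.
>
> For $i=1,\dots,L$ and each $t\in\mathcal T_{i+1}$:
>
> 1. Set $B'=\sum_s\theta_{ts}B_s$. Let $C$ be a basis of the span of the columns of all $C_s$, $s\in\mathcal G_t$.
> 2. Set $S=(1+\delta)^i\tau\tilde A_t-G_t$, $P=D_t^\dagger B'D_t^\dagger$, and $X=PC$.
> 3. Compute $Y=\pi(T)X$, where $T=\big(P-X(C^TX)^{-1}X^T\big)S$.
> 4. Solve $Y^T\tilde A_tYy=\lambda Y^TG_tYy$. Let $Z$ be spanned by the vectors $Yy$ with $\lambda\ge1/\tau$.
> 5. Compute $W_t$ as in Lemma 4.3, and set $B_t=B'+W_tW_t^T$.
> 6. Let $C_t$ be $C$ times a basis of $(C^TZ)^\perp$.

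The matrices $B'$, $B_t$, $P$, and $T$ are only applied to vectors and are never formed.

**Theorem 5.1.** *Let $A$ be assembled from SPSD elements, let $k_0k\tau\ge1$, and assume (5.1). Algorithm 5.1 produces a preconditioner (1.2) for which the spectrum of $M^{-1}A$ lies in $[1/((1+\varepsilon)k\tau),k_0]$. There are integers $0\le p_t\le\mu_t$ such that $r_t\le\sum_{s\in\mathcal G_t}p_s-p_t$. For a tree, (4.4) holds with $\nu_t$ defined by (2.4) from the matrices $\tilde A_t$ in use.*

*Proof.* Let $\sigma_i=(1+\delta)^{i-1}\tau$, so that $\sigma_{L+1}\le e^{\varepsilon/2}\tau\le(1+\varepsilon)\tau\le2\tau$. We prove by induction that $(B_t,F_t)$ is $\sigma_i$-admissible for $t\in\mathcal T_i$, with $p_t:=\operatorname{codim}F_t\le\mu_t$. This holds at level 1.

Let $t\in\mathcal T_{i+1}$ and $\sigma=\sigma_i$. We work in $\mathbb R^{\Omega_t}$, where $D_t$ is invertible, and drop the subscript $t$. By Lemma 4.2, the pair formed by $B'$ and $F'=\ker C^T$ is $\sigma$-admissible. Let $H=P^{-1}=D(B')^{-1}D$.

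The first-level terms of $B'$ give $B'\succeq\theta_{\min}^L\lambda_{\max}(A)^{-1}I$, while $\hat A\succeq k_0^{-1}\lambda_{\min}(A)I$. Together with admissibility and (5.1), this yields

$$G\preceq H\preceq\beta G,\qquad-\Lambda H\preceq S\preceq\Lambda H,\qquad S[f]\ge\delta\sigma\tilde A[f]\ge\delta H[f]\quad(f\in F').\tag{5.3}$$

The definition of $T$ gives $C^TT=0$, and $f^THTu=f^TSu$ for $f\in F'$ and all $u$. Thus $T$ maps into $F'$. Its restriction to $F'$ is $H$-self-adjoint, with spectrum in $[\delta,\Lambda]$ by (5.3).

Let $x\in\operatorname{range}X$ and $z=\pi(T)x$. Since $\pi(0)=1$, we have $z-x\in F'$. The range of $X$ is the $H$-orthogonal complement of $F'$. Hence $Y$ has full column rank, its range is a complement of $F'$, and

$$H[x]\le H[z]\le\beta G[z].$$

The matrix $S\pi(T)$ is symmetric, because $T$ is a symmetric matrix times $S$. For $f\in F'$, (5.2) and (5.3) therefore give

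$$|f^TSz|=|(\pi(T)f)^TSx|\le\Lambda\,H[\pi(T)f]^{1/2}H[x]^{1/2}\le\delta\,H[f]^{1/2}G[z]^{1/2}.$$

Consequently, $2|f^TSz|\le\delta\sigma\tilde A[f]+\delta G[z]$.

If $z\in Z$, then $\tau\tilde A[z]\ge G[z]$, and so $S[z]\ge\delta G[z]$. It follows that

$$S[f+z]\ge S[f]-\delta\sigma\tilde A[f]=\sigma\tilde A[f]-G[f].$$

This is (4.2) with $\sigma'=\sigma_{i+1}$. Step 6 gives $F_t=F'\oplus Z$, so $(B_t,F_t)$ is $\sigma_{i+1}$-admissible.

The eigenvectors discarded in step 4 span a space of dimension $p_t$ on which $G-\tau\tilde A$ is positive definite. Hence $p_t\le\mu_t$. Also, $r_t=\operatorname{codim}F'-p_t\le\sum_sp_s-p_t$. Since $\mu_\star=0$, we conclude as in Theorems 4.4 and 4.5. ∎

To estimate the cost, suppose that each unknown belongs to at most $q$ subdomains of each level. Let $r\ge1$ bound all sums $\sum_{s\in\mathcal G_t}\mu_s$. Let $\omega$ bound the cost of the first-level solves plus one product with all $\tilde A_t$ and $\hat A_t$ of one level. The constants below depend only on $q$.

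One application of $M^{-1}$ costs $O(\omega+rnL)$. So does one product with all matrices $B'$ of a level, since each term of (1.2) occurs in at most $q$ of them. Each level needs $O(r\ell)$ such products, together with dense problems of order at most $r$, counted at cubic cost. After the first-level factorizations and eigenvalue problems, the setup therefore costs

$$O\big(Lr\ell\,(\omega+rnL)\big).\tag{5.4}$$

In general, $\gamma$ may depend on the coefficients of the underlying equation. The next proposition gives a choice for which it does not. For an SPSD matrix $N$, let $\operatorname{Sch}(N,\Omega)$ be the Schur complement defined by

$$\operatorname{Sch}(N,\Omega)[u]=\min\{N[v]:\ v|_\Omega=u|_\Omega\}.$$

**Proposition 5.2.** *Let $A$ be assembled from SPSD elements, let the hierarchy be a tree, and let the $D_j$ be Boolean. Take $\Omega_j$ to be the support of $D_j$. Let $N_j$ be SPSD matrices with $\sum_jN_j\preceq kA$, for instance the Neumann matrices of overlapping subdomains. Then (3.2) and*

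$$\tilde A_t=\sum_{j\in\mathcal T_1,\ j\le t}\operatorname{Sch}(N_j,\Omega_t)\quad(t\ne\star),\qquad\tilde A_\star=kA,$$

*form a nested splitting that satisfies (5.1) with $\gamma=k_0k$. At level 1, $\mu_j\le n_+(D_jAD_j-\tau N_j)$.*

*Proof.* The matrix $\operatorname{Sch}(N,\Omega)$ is supported in $\Omega$, increases with $\Omega$, and is at most $N$. This gives the first inequality in (3.1).

On $\mathbb R^{\Omega_t}$, the matrix $D_t$ is the identity, and $\tilde A_t[u]\le kA[u]\le kk_0\hat A_t[u]$ by Proposition 3.2. This gives (5.1).

Finally, the minimizer $v$ can be chosen to depend linearly on $u\in\mathbb R^{\Omega_j}$. The map $u\mapsto v$ is injective and satisfies $(D_jAD_j-\tau N_j)[v]=(G_j-\tau\tilde A_j)[u]$. The last claim follows. ∎

Each of these Schur complements involves only one first-level matrix $N_j$.

## 6. Model problems

### 6.1. Diffusion test case

We check on a simple problem that fractional weights can keep $r$ and $\gamma$ bounded on all levels. Geometric multigrid already handles this problem, so the example serves only to illustrate the hypotheses.

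The unknowns are the points of $\Omega=[1;N]^d$, $N\ge2$, and vectors are extended by zero to $\mathbb Z^d$. The elements are the lattice edges $e=\{x,y\}$ that meet $\Omega$, with $A_e[u]=a_e(u_x-u_y)^2$ and $1\le a_e\le\alpha$. The first-level subdomains are single points, so $k_0=2$.

For $h=2^{i-1}$, let $\phi_h=h^{-2}\,1_h*1_h*1_h$, where $1_h$ is the indicator function of $[0;h-1]$. Level $i$ consists of those functions $\chi_t(x)=\prod_{a=1}^d\phi_h(x_a-ht_a)$, $t\in\mathbb Z^d$, that do not vanish identically on $\Omega$. The weights are the tensor products of the coefficients in

$$\phi_{2h}(x)=\tfrac14\phi_h(x)+\tfrac34\phi_h(x-h)+\tfrac34\phi_h(x-2h)+\tfrac14\phi_h(x-3h).$$

Then $D_t=\operatorname{diag}(\chi_t)$ and $q\le3^d$. With $L=1+\lceil\log_2N\rceil$, every subdomain, including $\star$, has at most $4^d$ children. We set $\chi_\star=1$ and

$$\tilde A_t=\sum_e\Big(\min_{x\in e\cap\Omega}\chi_t(x)\Big)A_e.$$

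Since the minimum is superadditive, these matrices and (3.2) form a nested splitting with constants $(2,1)$.

**Proposition 6.1.** *There is a constant $C_d$ such that (5.1) holds with $\gamma=C_d\alpha$, and $\mu_t\le1$ for all $t$ whenever $\tau\ge C_d\alpha$.*

*Proof.* At the cost of the factor $\alpha$, we may take $a_e=1$. The first and last levels are immediate. For any other $t$, write $\chi=\chi_t$ and define

$$g(u)=\sum_e\frac{(\chi_xu_x-\chi_yu_y)^2}{\chi_x+\chi_y},\quad b(u)=\sum_e\min(\chi_x,\chi_y)(u_x-u_y)^2,\quad\bar\eta(u)=h^{-2}\sum_x\chi_xu_x^2.$$

The edge sums run over all edges of $\mathbb Z^d$ with $\chi_x+\chi_y>0$. The constants in $\lesssim$ and $\simeq$ depend only on $d$.

Let first $d=1$. Let $J$ be the support of $\chi$, let $\rho_x$ be the distance from $x$ to $\mathbb Z\setminus J$, and let $\eta(u)=h^{-2}\sum_{x\in J}u_x^2$. The convolution formula gives $\chi_x\simeq\rho_x^2/h^2$, and $|\chi_x-\chi_y|\le\max(\rho_x,\rho_y)/h^2$ for adjacent points. Writing $\chi_xu_x-\chi_yu_y=\chi_x(u_x-u_y)+(\chi_x-\chi_y)u_y$ on the edges inside $J$, we obtain

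$$g\lesssim b+\eta,\qquad b\lesssim g+\eta.$$

We use Hardy's inequality and its dual [7]:

$$\sum_{x\ge1}\Big(\frac1x\sum_{y\le x}v_y\Big)^2\le4\sum_yv_y^2,\qquad\sum_{x\ge1}\Big(\sum_{y\ge x}\frac{v_y}{y}\Big)^2\le4\sum_yv_y^2.$$

Split $J$ at a middle point $x_*$ and number each half from its outer end. The first inequality, with $w=\chi u$ and $v_y=|w_y-w_{y-1}|/y$, gives $\eta\lesssim g$. The second, with $v_y=y|u_{y+1}-u_y|$, gives $\eta(u-u_{x_*})\lesssim b(u)$. Moreover, $\bar\eta\le\eta$, and $\eta\le3\bar\eta$ on constants. Hence $\eta\lesssim b+\bar\eta$, and we conclude that

$$b\lesssim g\lesssim b+\bar\eta,\qquad\bar\eta(u)\lesssim b(u)\quad\text{if }\sum_x\chi_xu_x=0.\tag{6.1}$$

In dimension $d$, the first part of (6.1) follows by summing over grid lines, since the three forms are homogeneous of degree one in $\chi$. The second follows because the variance for a product measure is at most the sum of the averaged one-dimensional variances.

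For $u\in\mathbb R^{\Omega_t}$, the forms $G_t[u]$ and $\tilde A_t[u]$ differ from $g(u)$ and $b(u)$ only on edges with $x\in\Omega$ and $y\notin\Omega$. Such an edge contributes $\chi_xu_x^2$ to both $G_t[u]$ and $\tilde A_t[u]$, and $\chi_y\lesssim\chi_x$ if $\chi_x>0$. Thus $G_t[u]\simeq g(u)$ and $b(u)\le\tilde A_t[u]\le b(u)+G_t[u]$.

By (6.1), $\tilde A_t[u]\lesssim G_t[u]$ for all $u$, and $G_t[u]\lesssim\tilde A_t[u]$ on a hyperplane. ∎

For fixed $d$ and $\alpha$, take $\tau=C_d\alpha$ and $\varepsilon=1$. Each superdomain then has at most $4^d$ coarse vectors, and the condition number is bounded independently of $n$. One application costs $O(n\log n)$, and the setup costs $O(n\log^{7/2}n)$ by (5.4).

### 6.2. Sharpness of the bounds

For $\sigma>1$ and $n\ge2$, consider $A=\sigma^{-1}I+(1-\sigma^{-1})\mathbf 1\mathbf 1^T$, viewed as a single element. Take $\Omega_j=\{j\}$ and $\tilde A_j=\sigma^{-1}D_j$. Then $k=1$ and $k_0=n$.

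If $\tau=\sigma$, all $\nu_j$ vanish, and (4.4) allows no coarse vector. Hence $M^{-1}=I$ and

$$\kappa(M^{-1}A)=k_0k\tau-k_0+1.$$

The factor $k_0k$ in front of $\tau$ in Theorem 4.5 therefore cannot be reduced.

If $\sigma>n\tau$ and $\tau\ge1$, then $\sum_j\nu_j=n$. Suppose that a preconditioner (1.2) has at most $n-2$ coarse vectors. Some $f\ne0$ is orthogonal to all of them and to $\mathbf 1$, so $M^{-1}[f]=\sigma^{-1}A^{-1}[f]$. Since $\lambda_{\max}(M^{-1}A)\ge1$, we get $\kappa(M^{-1}A)\ge\sigma>k_0k\tau$. At least $n-1$ of the $n$ vectors allowed by (4.4) are thus necessary.

## 7. Conclusion

We have shown that, on any tree of superdomains, the GenEO coarse solve can be replaced by independent low-rank corrections without increasing the number of coarse vectors. For matrices assembled from SPSD elements, the resulting fully additive preconditioner has condition number at most $k_0k\tau$ at any depth. For general SPD matrices, the bound is independent of the depth when subdomains have boundedly many neighbors within their level. For assembled matrices satisfying (5.1), the same guarantees are obtained up to a factor $1+\varepsilon$ in the condition number, without solving any superdomain problem.

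The analysis assumes exact arithmetic, and we have not tested the method numerically. We do not know whether the same bounds can be achieved with nested coarse spaces.
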